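# The Complexity of ShortLinearCombination Without Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the ShortLinearCombination problem, the frequencies of $n$ items lie in a finite set $S\ni 0$ of nonnegative integers, except that one item may have a forbidden frequency $b$. Braverman, Chestnut, Woodruff and Yang proved that detecting this item takes $\Omega(n/q^2)$ bits, where $q$ is the length of the shortest integer combination of $S$ equal to $b$. Their proof uses deletions.

We prove that $p$-pass algorithms need $\Omega(n/(pQ^2))$ bits even on insertion-only streams, where $Q\le q$ is given by a linear program over cosine sums. An algorithm with free access to random bits matches this up to logarithmic factors. When $b<\max S$, the communication complexity for six players with nonnegative inputs is $\Theta(1+n/Q^2)$, with absolute constants. The ratio $q/Q$ is $O(\min\{|S|,\log(2\max S)\})$, and there are instances of this order.

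The lower bound is out of reach of two-party reductions and of the standard direct-sum method. For $S=\{0,2,5\}$ and $b=1$, two players need $O(1)$ bits and three need $\Omega(n)$.

## 1 Introduction

A basic task on a data stream is to notice a single item whose frequency is out of line with the rest. Suppose that every item occurs zero, two or five times, except possibly one item that occurs once. How much memory does it take to decide whether that item exists? Here we answer this question, up to logarithmic factors, for every set of allowed frequencies and every forbidden frequency.

The problem was introduced by Braverman, Chestnut, Woodruff and Yang [8], under the name ShortLinearCombination. They classify the functions $g$ for which $\sum_i g(|v_i|)$ can be approximated in small space, a question of Alon, Matias and Szegedy [1]. ShortLinearCombination is their tool for the nearly periodic functions, on which the usual reductions fail. If $b$ is a sum of $q$ allowed frequencies with signs, they prove a lower bound of $\Omega(n/q^2)$. For two nonzero allowed magnitudes they give an algorithm within a polylogarithmic factor, and they state that it extends to more.

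The main lower bounds of [8] hold for insertion-only streams, but the proof of this one subtracts one player's vector from the other's. We show that deletions are unnecessary. We also determine how far the bound can be raised, by replacing $q$ with the parameter that governs the problem.

Removing deletions takes more than a new reduction. In the example above $1=5-2-2$, so with deletions the problem is as hard as set disjointness. Without them, every division of the stream between two players has a constant-cost protocol. The information complexity method of Bar-Yossef, Jayram, Kumar and Sivakumar [6], which is used in [8], gives zero for any number of players.

Several earlier results are close to ours. The case $S=\{0,1\}$ is covered by multiparty disjointness [6, 12, 13], which was studied in random order by Chakrabarti, Cormode and McGregor [9]. Andoni, Jayram and Pătraşcu [3] derive two-party lower bounds from Poincaré inequalities, and Andoni, Krauthgamer and Razenshteyn [4] combine this with duality and averaging. With deletions allowed, those ideas already lead to our parameter. Our algorithm applies a Lévy sketch of Pettie and Wang [16] to blocks of items. The reduction to linear sketches of Li, Nguyen and Woodruff [15] needs deletions and does not apply here.

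The obstacle we face also appears in multiplayer parallel repetition: the possible inputs are not connected by changes to one player at a time. Girish, Holmgren, Mittal, Raz and Zhan [11] consider each player's changes separately from the other players' inputs, and obtain polynomial decay. Our Lemma 11 takes a similar view. Exponential decay is now known for all multiplayer games [18]. We do not use those theorems.

### 1.1 An Application

Let $g\ge0$ satisfy $g(a)\le 1$ for all $a\in S$ and $g(b)>3n$. A $(1\pm\frac12)$-approximation of $\sum_i g(v_i)$ then solves ShortLinearCombination. Thus the lower bounds for nearly periodic functions that come from this reduction hold for insertion-only streams, and with our stronger parameter.

### 1.2 Problem Definition

Let $S$ be a set consisting of $0$ and $r\ge1$ positive integers, and let $b\notin S$ be a positive integer. Write $m=\max S$ and $M=\max\{m,b\}$.

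In the problem $\mathrm{SLC}_n(S,b)$, a frequency vector $v\in\mathbb Z^n$ is promised either to lie in $S^n$, or to have one coordinate equal to $b$ and all others in $S$. We must decide which case holds, with probability at least $2/3$. If $\gcd(S)\nmid b$, it is enough to count the updates modulo $\gcd(S)$. **Except in Theorem 4, we assume that $\gcd(S)\mid b$.**

An *insertion-only* stream consists of updates $v_i\gets v_i+1$. A *turnstile* stream allows arbitrary integer increments. An algorithm with $s$ bits has $2^s$ memory states. It may depend arbitrarily on $n,S,b$, toss coins, and read a random string that is not charged to its space.

In the *$k$-player problem*, each player holds a vector in $\mathbb Z_{\ge0}^n$ and $v$ is their sum. The players share random coins and write on a common blackboard for any number of rounds.

### 1.3 Organization

Section 2 states the results. Section 3 collects facts about our parameter and about protocols. Section 4 explains the ideas and then gives the algorithm and the lower bound. Section 5 compares our parameter with that of [8]. Appendix A treats the example $S=\{0,2,5\}$.

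## 2 Our Results

For an integer $x$, the parameter of [8] is
$$q(x)=\min\Big\{\sum_{a\in S}|c_a| \;:\; c_a\in\mathbb Z,\ \sum_{a\in S}c_aa=x\Big\}.$$
Let $\Psi$ be the set of finite sums $\psi(x)=\sum_l c_l(1-\cos\theta_lx)$ with $c_l\ge0$ and $\theta_l\in\mathbb R$. We define the *Fourier length* of $x$ by
$$Q(x)^2=\sup\{\psi(x)\;:\;\psi\in\Psi,\ \psi(a)\le1\text{ for all }a\in S\}.$$
We abbreviate $q=q(b)$ and $Q=Q(b)$. Implicit constants are absolute unless stated otherwise.

**Theorem 1 (Streaming).** *Every $p$-pass algorithm for $\mathrm{SLC}_n(S,b)$ on insertion-only streams uses $\Omega(n/(pQ^2))$ bits. With free access to random bits, $O\big((1+n/(pQ^2))\log n\log(nM)\big)$ bits suffice, even on turnstile streams.*

**Theorem 2 (Communication).** *If $b<m$, the six-player communication complexity of $\mathrm{SLC}_n(S,b)$ is $\Theta(1+n/Q^2)$.*

The next theorem measures the improvement over $n/q^2$.

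**Theorem 3 (The Two Lengths).** *We have $Q\le q\le O(\min\{r,\log 2m\})\cdot Q$. For every large $m$ there is an instance with $\max S=m$, $b<m$ and $r\le18\ln m$, for which $Q\le18$ and $q=\Omega(\log m)$.*

So $Q=\Theta(q)$ when the number of allowed frequencies is bounded. In general, the bound of [8] can be too small by a factor of $\Theta(\log^2m)$, and in the setting of Theorem 2 it is never further from $n/Q^2$ than that. Under the assumption $M=\mathrm{poly}(n)$ of [8], this factor is polylogarithmic. Without that assumption, the problem can need $\Omega(n)$ bits while $n/q^2=O(1)$.

For fixed frequencies, the lower bound survives a random ordering of the stream.

**Theorem 4 (Zero-One Law).** *Fix $S$ and $b$. If $\gcd(S)\nmid b$, one pass and $O(1)$ bits suffice. Otherwise every $p$-pass algorithm uses $\Omega(n/p)$ bits, even if the stream is insertion-only and is put in uniformly random order before the first pass. The constants depend on $S$ and $b$.*

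Finally, we make precise why the usual methods fail.

**Proposition 5.** *Let $S=\{0,2,5\}$ and $b=1$.*

1. *The two-player problem has complexity $O(1)$, and the three-player problem has complexity $\Omega(n)$.*
2. *For any number of players, the one-item problem has a protocol with zero conditional information cost under every mixture of product distributions on inputs with sum in $S$.*

We do not close the logarithmic gap in Theorem 1, and we do not determine the complexity of general instances with three to five players.

## 3 Preliminaries

Let $|x|_m$ be the distance from $x$ to $m\mathbb Z$, and let $K=\max_{a\in S}|a|_m$. Then $K\le m/2$. Since $K$ equals $a$ or $m-a$ for some $a\in S$, it lies in the difference set $S-S$.

**Lemma 6.** *The function $Q(\cdot)$ is even and subadditive, and $Q(x)\le q(x)$. Moreover $Q\ge1$, $Q\ge b/m$, and $|b|_m\le 2QK$.*

*Proof.* For $\psi\in\Psi$, the value $\sqrt{\psi(x)}$ is the norm of the vector $\big(\sqrt{c_l/2}\,(1-e^{i\theta_lx})\big)_l$. Hence $\sqrt\psi$ is even and subadditive, and so is $Q(\cdot)$. Since $Q(a)\le1$ on $S$, we get $Q(x)\le q(x)$.

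Averaging $1-\cos\theta x$ over the multiples $\theta$ of $2\pi/(b+1)$ gives the indicator of $(b+1)\nmid x$. This shows $Q\ge1$. Using a single $\theta\to0$ shows $Q\ge b/m$.

If $K=0$, then $S=\{0,m\}$ and $|b|_m=0$. Otherwise use $1-\cos(2\pi x/m)$, which lies between $8|x|_m^2/m^2$ and $2\pi^2|x|_m^2/m^2$. It gives $Q\ge 2|b|_m/(\pi K)$. ∎

The dual of the program for $Q$ is a Poincaré inequality.

**Lemma 7.** *If $Q(d)\le L$, there is a distribution $w$ on $S$ such that every map $F$ from $\mathbb Z_m$ to a Euclidean space satisfies*
$$\sum_x\|F(x+d)-F(x)\|^2\le L^2\,\mathbb E_{a\sim w}\sum_x\|F(x+a)-F(x)\|^2 .$$

*Proof.* Restrict the program for $Q(d)^2$ to the angles $\theta=2\pi l/m$. This finite linear program has value at most $L^2$. By duality there are $y_a\ge0$ with $\sum_ay_a\le L^2$ such that
$$1-\cos\theta d\le\sum_ay_a(1-\cos\theta a)$$
for each of these angles. Choose $w$ with $L^2w_a\ge y_a$ and apply Parseval's identity. ∎

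### 3.1 Patterns, Protocols, and Hellinger Distance

With $k$ players, the *pattern* of an item is the vector $P\in\mathbb Z_{\ge0}^k$ of the numbers of copies that they hold. It is *legal* if its total lies in $S$. For $I\subseteq[k]$, we write $P|_I$ for its restriction to $I$. The pattern that agrees with $P'$ on $I$ and with $P$ elsewhere is $P[I\gets P']$.

A deterministic *protocol* assigns a transcript $\tau$ to every input, whether or not the promise holds. The inputs with transcript $\tau$ form a box $R_1(\tau)\times\dots\times R_k(\tau)$, and $\tau$ determines the output. The protocol has *width* $B$ if, for each player $j$, the side $R_j(\tau)$ takes at most $e^B$ values. Then $R_I(\tau)=\prod_{j\in I}R_j(\tau)$ takes at most $e^{|I|B}$ values.

After its coins are fixed, a blackboard protocol with $B$ bits has width $B$. A $p$-pass, $s$-bit algorithm gives a protocol of width $2ps$ for any number of players. To see this, let each player supply one segment of the stream, and let $\tau$ list the states at all segment boundaries in all passes. The side $R_j(\tau)$ is determined by the $2p$ states at the ends of segment $j$.

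For probability vectors $\Lambda,\Lambda'$ we use the Hellinger distance and a one-sided version of it:
$$h(\Lambda,\Lambda')=\big\|\sqrt\Lambda-\sqrt{\Lambda'}\big\|_2,\qquad \rho(\Lambda,\Lambda')=\big\|(\sqrt\Lambda-\sqrt{\Lambda'})_+\big\|_2 .$$
Thus $h(\Lambda,\Lambda')^2=\rho(\Lambda,\Lambda')^2+\rho(\Lambda',\Lambda)^2$ and $\rho(\Lambda,\Lambda')^2=\mathbb E_\Lambda(1-\sqrt{\Lambda'/\Lambda})_+^2$. By Cauchy–Schwarz, the total variation distance is at most $2\rho$. Applying the same randomized map to both distributions does not increase $h$.

## 4 Bounds for ShortLinearCombination

We first describe the ideas. The algorithm comes next, followed by the lower bound. Theorems 1, 2 and 4 are proved in Section 4.5.

### 4.1 Our Techniques

We draw random legal patterns for all items but one, and show that the transcript barely changes when the pattern of the remaining item changes.

**Changes of context.** The standard argument handles a change between two legal patterns that differ at one player. For $S=\{0,2,5\}$, it shows that the second player can hardly signal the difference between $(0,2,0)$ and $(0,0,0)$. It says nothing about $(1,2,2)$, which has no legal neighbor.

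However, the second player cannot tell which of her items have pattern $(0,2,0)$ and which have pattern $(1,2,2)$, and a short transcript cannot tell her. She must therefore be insensitive to her two copies in both contexts. The same holds for the third player, and removing both pairs leaves the forbidden pattern $(1,0,0)$. Lemma 11 carries out this change of context with only a constant-factor loss.

**Simulating subtraction.** For general $S$, we divide $m$ copies of an item between two groups of players. A change of context lets any block of $d\in S-S$ copies move from one group to the other. The first group's share then walks on $\mathbb Z_m$, with steps of either sign.

**Reaching the Fourier length.** Following a shortest combination would take $q$ steps. Lemma 7 does better, but it controls only a typical starting point, whereas the forbidden pattern requires a particular one. A second change of context passes from a typical starting point to a fixed one.

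### 4.2 Algorithm

**Lemma 8.** *The items can be divided into $O(1+n/Q^2)$ blocks so that the presence of $b$ in a block can be tested with error at most $1/10$. The test uses $O(1)$ random sums $\sum_i\theta_iv_i \bmod 2\pi$ over the block, each known to within $0.01$.*

*Proof.* Suppose $Q^2\ge8$. Choose $\psi(x)=\sum_lc_l(1-\cos\omega_lx)$ with $\psi(b)=1$ and $\psi\le2/Q^2$ on $S$. Let $\theta=\sum_l\omega_l(N_l-N_l')$, where the $N_l$ and $N'_l$ are independent Poisson variables of mean $c_l/2$. Then $\mathbb Ee^{i\theta x}=e^{-\psi(x)}$.

Use blocks of at most $\lfloor Q^2/8\rfloor$ items and independent copies $\theta_i$ of $\theta$. As in [16],
$$\mathbb E\cos\Big(\sum_i\theta_iv_i\Big)=\exp\Big(-\sum_i\psi(v_i)\Big).$$
This is at most $e^{-1}$ if the block contains $b$, and at least $e^{-1/4}$ otherwise.

If $Q^2<8$, use blocks of one item and a uniform angle $\theta$. Now $\mathbb E[\cos(\theta v_i)\cos(\theta b)]$ is $1/2$ if $v_i=b$ and $0$ if $v_i\in S$. In both cases a constant number of samples suffices. ∎

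### 4.3 Changing the Pattern of One Item

Fix a deterministic protocol of width $B$.

A *family* is a distribution on pairs $(P,P')$ of legal patterns that is invariant under exchanging $P$ and $P'$. We describe a family by writing $P\leftrightarrow P'$, meaning that the two patterns are put in random order. A *background* is a list of families with weights that sum to one.

Each item $i$ independently draws a family $\mathcal F_i$ according to the weights, a pair $(P_i,P_i')$ from that family, and a fair coin. Its pattern is $P_i$. The item is *$I$-hidden* if its coin is heads and $P_i,P_i'$ agree outside $I$.

Let $\mathcal I$ be a collection of disjoint sets of players. The *record* of item $i$ is $\{P_i,P_i'\}$ if the item is $I$-hidden for some $I\in\mathcal I$, and $\{P_i\}$ otherwise. Given the records, the patterns are independent and each is uniform in its record.

To *plant* a pattern $P$, legal or not, choose $\iota\in[n]$ uniformly, give item $\iota$ the pattern $P$, and draw the other items from the background. Let $\Lambda^{\mathcal I}_P$ be the joint law of $\iota$, the records of the other items, and the transcript. We write $h_{\mathcal I}(P,P')$ and $\rho_{\mathcal I}(P,P')$ for the distances between these laws, and we list the members of $\mathcal I$ in the subscript.

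For a set $I$ of players, let $Z_i^I=\{P_i|_I,P_i'|_I\}$ if item $i$ is $I$-hidden, and $Z_i^I=\{P_i|_I\}$ otherwise. For a set $R$ of inputs to these players, let $f_i^I(R,\alpha)$ be the fraction of
$$Z_1^I\times\dots\times Z_{i-1}^I\times\{\alpha\}\times Z_{i+1}^I\times\dots\times Z_n^I$$
that lies in $R$. If $I\in\mathcal I$, then $Z_i^I$ is the restriction to $I$ of the record of item $i$. A record varies within at most one member of $\mathcal I$, so the box property gives
$$\Lambda_P^{\mathcal I}=\Gamma\cdot\prod_{I\in\mathcal I}f_\iota^I\big(R_I(\tau),P|_I\big).\tag{1}$$
Here $\Gamma$ depends only on the outcome and on the entries of $P$ outside $\bigcup\mathcal I$.

The next lemma lists consequences of (1). Part (d) is the Pythagorean property of [6].

**Lemma 9.** *Let $I$ and $J$ be disjoint, and let $P,P'$ be any patterns.*

*(a) If $P,P'$ agree outside $I$, then $\rho_{\mathcal I}(P,P')$ and $h_{\mathcal I}(P,P')$ are the same for all $\mathcal I$ that contain $I$.*

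*(b) If each member of $\mathcal I$ is a subset of a member of $\mathcal I'$, then $h_{\mathcal I'}\le h_{\mathcal I}$.*

*(c) $\rho_{I,J}(P,P[I\cup J\gets P'])\le\rho_I(P,P[I\gets P'])+\rho_J(P,P[J\gets P'])$.*

*(d) If $P,P'$ agree outside $I\cup J$, then $h_{I,J}(P,P[I\gets P'])^2\le2h_{I,J}(P,P')^2$.*

*Proof.* (a) By (1), the likelihood ratio is a function of $\iota$, $(Z_i^I)_{i\ne\iota}$ and $\tau$. Neither this function nor the law of its arguments depends on $\mathcal I$.

(b) A two-element $\mathcal I$-record equals the $\mathcal I'$-record. A one-element $\mathcal I$-record determines the item's pattern. Hence the $\mathcal I'$-records can be sampled from the $\mathcal I$-records alone, with the correct joint law with the transcript.

(c) By (1), the likelihood ratio for the two changes is the product of the ratios for each change. Use $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$, the triangle inequality in $L^2(\Lambda_P)$, and (a).

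(d) At each outcome, the square roots of the probabilities under $P$, $P[I\gets P']$, $P[J\gets P']$ and $P'$ have the form $xy$, $x'y$, $xy'$ and $x'y'$. Summing over outcomes,
$$h(P,P[I\gets P'])^2+h(P[J\gets P'],P')^2=4-2\sum xx'(y^2+y'^2).$$
The right side is at most $4-4\sum xx'yy'=2h(P,P')^2$. ∎

Define the *cost* of a family to the players in $I$ by
$$\mathrm{cost}_I(\mathcal F)=\mathbb E_{(P,P')\sim\mathcal F}\ \rho_I(P,P[I\gets P'])^2 .$$
If the pairs of $\mathcal F$ agree outside $I\cup J$, then Lemma 9 and the symmetry of $\mathcal F$ give
$$\tfrac12\,\mathrm{cost}_I(\mathcal F)\le\mathbb E_{\mathcal F}\,h_{I,J}(P,P')^2\le4\,\mathrm{cost}_I(\mathcal F)+4\,\mathrm{cost}_J(\mathcal F).\tag{2}$$

To bound costs, fix $I$ and draw all $n$ items from the background. Write $Z=(Z_i^I)_i$ and
$$\Delta_i(R)=\left(1-\sqrt{\frac{f_i^I(R,P_i'|_I)}{f_i^I(R,P_i|_I)}}\right)_+^2\in[0,1],$$
with value zero if the denominator vanishes. This quantity does not depend on the coin of item $i$. Conditioning on the draw of item $i$ amounts to planting its pattern at position $i$. So if $\mathcal F$ has weight $\lambda$, then for either side $\sigma$ of the coin,
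$$\mathbb E\sum_i\Delta_i(R_I(\tau))\,\mathbf 1[\mathcal F_i=\mathcal F,\ \text{coin}_i=\sigma]=\frac{\lambda n}2\,\mathrm{cost}_I(\mathcal F).\tag{3}$$

We use (3) once with heads and once with tails. The first use is the familiar relative entropy argument, as in [17].

**Lemma 10 (Local Changes).** *If $\mathcal F$ has weight $\lambda$ and its pairs agree outside $I$, then $\mathrm{cost}_I(\mathcal F)\le16|I|B/(\lambda n)$.*

*Proof.* Let $f(Z,R)$ be the fraction of $\prod_iZ_i^I$ that lies in $R$, and suppose it is positive. The uniform distribution on this intersection has relative entropy $\ln(1/f(Z,R))$ from the uniform distribution on the product.

For each $i$ with $|Z_i^I|=2$, let $(p_i,1-p_i)$ be its $i$th marginal. These probabilities are proportional to the two values of $f_i^I(R,\cdot)$ on $Z_i^I$. Since $1-\sqrt x\le1-x$ on $[0,1]$, Pinsker's inequality gives
$$\Delta_i(R)\le4(2p_i-1)^2\le8\,\mathrm{KL}(p_i\,\|\,\tfrac12).$$
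Relative entropy from a product distribution is at least the sum over the marginals. Hence the sum of $\Delta_i(R)$ over the $I$-hidden items is at most $8\ln(1/f(Z,R))$.

Given $Z$, the input $X$ of the players in $I$ is uniform on $\prod_iZ_i^I$, and it lies in $R_I(\tau)$. Summing over the possible values $R$ of $R_I(\tau)$,
$$\mathbb E\,\frac1{f(Z,R_I(\tau))}\le\sum_R\mathbb E\,\frac{\mathbf 1[X\in R]}{f(Z,R)}\le e^{|I|B}.$$
Every item that draws $\mathcal F$ and heads is $I$-hidden. By Jensen's inequality, the left side of (3) is therefore at most $8|I|B$. ∎

The next lemma places no condition on what the other players hold.

**Lemma 11 (Change of Context).** *Let $\mathcal F$ and $\mathcal G$ be two families in the background, each of weight $\lambda$. Suppose that $(P|_I,P'|_I)$ has the same law under both. Then*
$$\mathrm{cost}_I(\mathcal G)\le3\,\mathrm{cost}_I(\mathcal F)+\frac{4|I|B}{\lambda n}.$$

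*Proof.* Let $E_i$ be the event that item $i$ draws $\mathcal F$ and tails. Let $E_i'$ be the event that it draws $\mathcal G$ and tails. For a fixed $R$, put
$$Y_R=\sum_i\Delta_i(R)\big(\mathbf 1[E_i']-3\cdot\mathbf 1[E_i]\big).$$
Given $Z$, the $i$th term depends only on the draw of item $i$, so the terms are independent.

On both events we have $Z_i^I=\{P_i|_I\}$. By hypothesis, the two events therefore have the same probability given $Z$, and $\Delta_i(R)$ has the same conditional law on each. It follows that
$$\mathbb E[e^{Y_R/2}\mid Z]=\prod_i\Big(1+\mathbb E\big[(e^{\Delta_i(R)/2}+e^{-3\Delta_i(R)/2}-2)\,\mathbf 1[E_i]\ \big|\ Z\big]\Big)\le1 .$$
The inequality holds because the convex function $e^{x/2}+e^{-3x/2}$ is at most $2$ at both ends of $[0,1]$.

Summing over the possible values of $R_I(\tau)$ gives $\mathbb Ee^{Y_{R_I(\tau)}/2}\le e^{|I|B}$, so $\mathbb EY_{R_I(\tau)}\le2|I|B$. By (3), this expectation equals $\frac{\lambda n}2\big(\mathrm{cost}_I(\mathcal G)-3\,\mathrm{cost}_I(\mathcal F)\big)$. ∎

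To handle $b>m$ we need a variant of the inequalities of Gronemeier [12] and Jayram [13].

**Lemma 12 (Many Changes).** *Let the patterns $P^1,\dots,P^l$ be supported on distinct members of $\mathcal I$, and suppose $\sum_jh_{\mathcal I}(0,P^j)^2\le\delta^2$. Then $\Lambda^{\mathcal I}_0$ and $\Lambda^{\mathcal I}_{P^1+\dots+P^l}$ are within $8\delta+4\delta^2$ in total variation.*

*Proof.* Take expectations under $\Lambda_0$. Put $\xi_j=\sqrt{\Lambda_{P^j}/\Lambda_0}-1$, $X=\sum_j\xi_j$ and $V=\sum_j\xi_j^2$. Then $\mathbb EV\le\delta^2$. Also $\mathbb E\xi_j=-h_{\mathcal I}(0,P^j)^2/2$, so $\mathbb EX\ge-\delta^2/2$.

By (1), the pattern $\sum_{j\in J}P^j$ has likelihood ratio $\prod_{j\in J}(1+\xi_j)^2$. Hence $\mathbb E\prod_{j\in J}(1+\xi_j)\le1$. Averaging over all $J\subseteq[l]$ gives $\mathbb E\prod_j(1+\xi_j/2)\le1$.

We have $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$. Thus $Y=X/2-V/4$ satisfies $\mathbb Ee^Y\le1$, while $\mathbb EY\ge-\delta^2/2$. Since $e^y-1-y\ge\frac13\min\{y^2,1\}$, we obtain $\mathbb E\min\{|Y|,1\}\le2\delta$.

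Let $W=\prod_j(1+\xi_j)^2$. If $V\le1/4$, then every $\xi_j\ge-1/2$, and so $W\ge e^{2X-2V}=e^{4Y-V}$. In all cases, therefore,
$$(1-W)_+\le4\min\{|Y|,1\}+4V.$$
The total variation distance is $\mathbb E(1-W)_+$. ∎

### 4.4 Lower Bound

Let $t=\lfloor b/m\rfloor$ and use $k=6+t$ players. A pattern written with six entries is zero on the last $t$ players. We use the groups
$$U=\{1,2\}\subset A=\{1,2,3\},\qquad U'=\{5,6\}\subset A'=\{4,5,6\},$$
and the legal patterns
$$T(x)=(x,0,0,0,0,m-x),\qquad 0\le x\le m.$$

**Lemma 13 (Moving a Block).** *Let $\mathcal D$ be a distribution on pairs $x,x'\in\{0,\dots,m\}$ with $x-x'\in S-S$. There are five families, depending only on $S$ and $\mathcal D$, such that if each has weight $\lambda$ in the background, then*
$$\mathbb E_{\mathcal D}\,h_{U,U'}(T(x),T(x'))^2=O\big(B/(\lambda n)\big).$$

*Proof.* We may assume $x'=x+d$ with $d\ge0$. Choose $a\in S$ with $a+d\in S$, and put $y=m-x-d$. Drawing $(x,x')$ from $\mathcal D$ defines the families
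$$\begin{aligned}
\mathcal F_1&:\ (x+d,0,0,0,0,y)\leftrightarrow(x,d,0,0,0,y),\\
\mathcal F_2&:\ (x,d,0,0,0,y)\leftrightarrow(x,0,0,0,d,y),\\
\mathcal F_3&:\ (x,0,0,0,d,y)\leftrightarrow(x,0,0,0,0,y+d),\\
\mathcal F_4&:\ (a,d,0,0,0,0)\leftrightarrow(a,0,0,0,0,0),\\
\mathcal F_5&:\ (a,0,0,0,0,0)\leftrightarrow(a,0,0,0,d,0).
\end{aligned}$$
All these patterns are legal. By Lemma 10, each of $\mathrm{cost}_U(\mathcal F_1)$, $\mathrm{cost}_{U'}(\mathcal F_3)$, $\mathrm{cost}_{\{2\}}(\mathcal F_4)$ and $\mathrm{cost}_{\{5\}}(\mathcal F_5)$ is $O(B/(\lambda n))$.

The family $\mathcal F_2$ has the same restriction to player 2 as $\mathcal F_4$, and the same restriction to player 5 as $\mathcal F_5$. Lemma 11 gives the same bound for $\mathrm{cost}_{\{2\}}(\mathcal F_2)$ and $\mathrm{cost}_{\{5\}}(\mathcal F_2)$.

By (2) and Lemma 9(b), the mean of $h_{U,U'}^2$ is $O(B/(\lambda n))$ under each of $\mathcal F_1,\mathcal F_2,\mathcal F_3$. These three changes lead from $T(x+d)$ to $T(x)$, so the triangle inequality completes the proof. ∎

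**Proposition 14.** *There is an absolute constant $c_0>0$ such that, for every $S$ and $b$, there are a distribution $\mu_0$ on legal patterns and a pattern $P^*$ of total $b$ with the following property. Let $0<\beta\le1$, and let $\mu\ge\beta\mu_0$ be a distribution on legal patterns. Plant either $0$ or $P^*$ among items drawn independently from $\mu$. For every protocol of width $B\le c_0\beta n/Q^2$, the two transcript distributions are within $1/10$ in total variation.*

*Proof.* Let $\gamma\in(0,1)$ be a small absolute constant, and put $c_0=\gamma^4/24$. The implicit constants below do not depend on $\gamma$.

**The background.** Steps 1–3 name 23 families, and Step 4 names $t$ more. They depend only on $S$, $b$ and $\gamma$. Give each of the former weight $1/24$ and each of the latter weight $1/(24t)$. Put any unused weight on the pair $(0,0)$. Let $\mu_0$ be the resulting law of a pattern.

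To realize $\mu$, multiply these weights by $\beta$ and place the remaining mass $\mu-\beta\mu_0$ on pairs $(P,P)$. Put $\lambda=\beta/24$. Then
$$\eta:=\frac B{\lambda n}\le\frac{\gamma^4}{Q^2}\le\gamma^4 .$$

**Parameters.** Let $c=|b|_m$. If $c=0$, go directly to Step 4. Otherwise $K\ge1$. Write
$$c=jK\pm d,\qquad j\ge0,\quad 0\le d\le K/2,$$
with $j$ and $d$ integers. Lemma 6 gives $t\le Q$ and $j\le3Q$. It also gives $Q(c)\le Q+t+1\le3Q$ and $Q(K)\le2$, so $Q(d)\le9Q$. Put
$$N=\min\{\lfloor m/(2K)\rfloor,\lceil Q/\gamma\rceil\}\ge1,\qquad H=NK .$$
Then $d\le H/2$ and $H\le m/2$. Below, $u$ is uniform on $\{0,\dots,\lfloor H/2\rfloor\}$.

**Step 1: moving $d$ copies from a typical position.** Identify $\mathbb Z_m$ with $\{0,\dots,m-1\}$, and consider the unit vectors $\Phi(x)=\sqrt{\Lambda^{U,U'}_{T(x)}}$.

We define a cutoff function $\chi$ on $\mathbb Z_m$. If $N=\lfloor m/(2K)\rfloor$, let $\chi\equiv1$; in this case $m\le4H$. Otherwise $N=\lceil Q/\gamma\rceil$, and we let
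$$\chi(x)=\big(1-\mathrm{dist}(x,[0,H])/H\big)_+,$$
with distance measured around the cycle. In both cases $\chi=1$ on $[0,H]$ and its support $\Omega$ has at most $4H$ points. Also $|\chi(x+a)-\chi(x)|\le\gamma/Q$ for all $a\in S$, since in the second case this difference is at most $K/H=1/N$.

Take $w$ from Lemma 7 with $L=9Q$. Apply Lemma 13 to the pair $(x,(x+a)\bmod m)$, where $x$ is uniform in $\Omega$ and $a\sim w$. The two entries differ by $a$ or $m-a$, as required. We get $\mathbb E\|\Phi(x+a)-\Phi(x)\|^2=O(\eta)$.

For $F=\chi\Phi$ we have
$$F(x+a)-F(x)=\chi(x)\big(\Phi(x+a)-\Phi(x)\big)+\big(\chi(x+a)-\chi(x)\big)\Phi(x+a).$$
The first term vanishes outside $\Omega$. The second is nonzero for at most $2|\Omega|$ values of $x$. Hence
$$\mathbb E_{a\sim w}\sum_x\|F(x+a)-F(x)\|^2=O\big(H(\eta+\gamma^2/Q^2)\big).$$
Now $F=\Phi$ at $u$ and at $u+d$, and $u$ takes at least $H/2$ values. Lemma 7 gives
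$$\mathbb E_u\,h_{U,U'}(T(u),T(u+d))^2=O(Q^2\eta+\gamma^2)=O(\gamma^2).$$
By (2), the family $\mathcal G:\ T(u)\leftrightarrow T(u+d)$ has $\mathrm{cost}_U(\mathcal G)=O(\gamma^2)$.

Repeat the argument with $T(m-x)$ in place of $T(x)$. It shows that the family $\mathcal G':\ T(m-u)\leftrightarrow T(m-u-d)$ has $\mathrm{cost}_{U'}(\mathcal G')=O(\gamma^2)$. This step uses twelve families.

**Step 2: moving $d$ copies from a fixed position.** Let $H^*=H\pm d$, with the same sign as in $c=jK\pm d$. Put $z=\min\{H,H^*\}$ and $z'=m-z-d$. Both are at least $H/2$. So the patterns
$$G_u=(u,\,0,\,z-u,\,z'-u,\,0,\,u+d),\qquad G_u'=(u+d,\,0,\,z-u,\,z'-u,\,0,\,u)$$
are nonnegative and have total $m$.

The family $G_u\leftrightarrow G_u'$ has the same restriction to $U$ as $\mathcal G$, and the same restriction to $U'$ as $\mathcal G'$. By Lemma 11, its costs to $U$ and to $U'$ are $O(\gamma^2)$. By (2) and Lemma 9(b),
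$$\mathbb E_u\,h_{A,A'}(G_u,G_u')^2=O(\gamma^2).$$

The patterns $G_u$ and $T(z)$ have the same total on $A$ and the same total on $A'$. Thus
$$G_u\leftrightarrow G_u[A\gets T(z)]\qquad\text{and}\qquad G_u[A\gets T(z)]\leftrightarrow T(z)$$
are families of legal patterns. The first changes only $A$ and the second only $A'$. Lemma 10 and (2) give $\mathbb E_u\,h_{A,A'}(G_u,T(z))^2=O(\eta)$. Two more families do the same for $G_u'$ and $T(z+d)$.

Since $\{z,z+d\}=\{H,H^*\}$, the triangle inequality yields
$$h_{A,A'}(T(H),T(H^*))=O(\gamma).\tag{4}$$
This step uses five families.

**Step 3: reaching the forbidden residue.** Walk from $0$ to $H$, and from $H^*$ to $c$, in steps of size $K$. Both walks stay in $[0,m]$. Together they take $\ell=N+|N-j|=O(Q/\gamma)$ steps.

Apply Lemma 13 to a uniformly random step. By Lemma 9(b) and Cauchy–Schwarz, the distances $h_{A,A'}$ along the steps sum to $O(\ell\sqrt\eta)=O(\gamma)$. Lemma 10, applied to the family $0\leftrightarrow T(0)$, gives $h_{A,A'}(0,T(0))=O(\sqrt\eta)$. Together with (4), this shows
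$$h_{A,A'}(0,T(c))=O(\gamma).$$
By Lemma 9(d), both $(c,0,0,0,0,0)$ and $(0,0,0,0,0,m-c)$ are within $O(\gamma)$ of $0$ in this distance. One of them has total $b-tm$. Call it $P^0$. This step uses six families.

**Step 4: adding multiples of $m$.** If $c=0$, put $P^0=0$. For $1\le l\le t$, let $P^l$ give $m$ copies to player $6+l$ and none to the others. The family $0\leftrightarrow P^l$ has weight $\lambda/t$, so Lemma 10 gives $h_{\{6+l\}}(0,P^l)^2=O(t\eta)$.

Let $\mathcal I$ consist of $A$, $A'$ and the last $t$ players as singletons. By Lemma 9(a),
$$\sum_{l=0}^th_{\mathcal I}(0,P^l)^2=O(\gamma^2+t^2\eta)=O(\gamma^2).$$
The pattern $P^*=\sum_{l=0}^tP^l$ has total $b$. By Lemma 12, planting $P^*$ in place of $0$ changes the transcript distribution by $O(\gamma)$ in total variation. Choose $\gamma$ so that this is at most $1/10$. ∎

### 4.5 Proofs of the Main Theorems

*Proof of Theorem 1.* Use Proposition 14 with $\mu=\mu_0$. Planting $0$ gives an instance without $b$, and planting $P^*$ gives an instance with $b$. A correct algorithm distinguishes the two with advantage at least $1/3$, and it still does so for some fixing of its coins. Hence $2ps>c_0n/Q^2$.

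For the upper bound, repeat the test of Lemma 8 $O(\log n)$ times on each block and take the majority. Round each $\theta_i$ to a multiple of $2\pi/(1000nM)$. Each sum changes by less than $0.01$ and can be stored in a modular counter of $O(\log(nM))$ bits. Divide the blocks evenly among the passes. ∎

*Proof of Theorem 2.* When $b<m$, Proposition 14 uses six players, and the argument above gives $\Omega(n/Q^2)$. At least one bit is always needed.

For the upper bound, each test of Lemma 8 costs $O(1)$ bits, since each player can announce a rounded share of each sum. We combine the tests as in noisy search [10]. Let there be $D$ blocks. Test each block repeatedly until its negative answers outnumber its positive ones. Report that $b$ is present if the total number of tests exceeds $10D$.

A block without $b$ takes at most $5/4$ tests in expectation, so a false report has probability at most $1/8$. By the gambler's ruin formula, the testing of a block with $b$ ever stops with probability at most $1/9$. ∎

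*Proof of Theorem 4.* If $\gcd(S)\nmid b$, count the updates modulo $\gcd(S)$. Suppose that $\gcd(S)\mid b$.

Let $\mu$ choose a uniform frequency in $S$ and give each copy to a uniformly random player. Every legal pattern has probability at least $\beta=k^{-m}/|S|$, so $\mu\ge\beta\mu_0$.

Put $D=10b^2$. Divide the time interval $[0,1]$ into $kD$ equal cells, and distribute them at random so that each player receives $D$ cells. Each player assigns independent uniform times within her cells to the copies she holds. The stream lists all copies in order of time.

For every assignment of cells, the background copies have independent uniform times in $[0,1]$. The $b$ planted copies fall in distinct cells with probability at least $1-b^2/D$. Conditioned on this, by symmetry, they occupy uniformly random distinct cells. Independent uniform times have the same two properties. Thus the stream is exactly in random order when $0$ is planted, and within $1/10$ of random order when $P^*$ is planted.

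A correct algorithm therefore has advantage at least $1/3-1/10>1/10$. Fix the cells and all coins so as to preserve this advantage. The states at the cell boundaries form a protocol of width $2Dps$. Proposition 14 gives $2Dps>c_0\beta n/Q^2$. ∎

## 5 The Gap Between the Two Lengths

We now prove Theorem 3. Lemma 6 gives $Q\le q$. For the reverse direction we use Bourgain's theorem [7]: every metric $\mathrm{dist}$ on $m$ points has a map $\varphi$ to a Euclidean space with
$$\frac{\mathrm{dist}(x,y)}{O(\log2m)}\le\|\varphi(x)-\varphi(y)\|\le\mathrm{dist}(x,y).$$
We also use periodic Gaussians, following Banaszczyk [5].

**Proposition 15.** $q=O(\min\{r,\log2m\})\cdot Q$.

*Proof.* Dividing $S$ and $b$ by $\gcd(S)$ changes neither length, so assume $\gcd(S)=1$. Let $D$ be the distance from $0$ to $b$ in the Cayley graph of $\mathbb Z_m$ with generators $\pm S$. Then $b$ is a signed sum of $D$ elements of $S$ plus $\kappa m$, where $|\kappa|\le D+b/m$. So $q\le2D+Q$. It remains to bound $D$, and we may assume $D>0$.

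Apply Bourgain's theorem to the Cayley graph, and put
$$\psi(z)=\frac1m\sum_x\|\varphi(x+z)-\varphi(x)\|^2.$$
By Parseval's identity, $\psi\in\Psi$. It is at most $1$ on $S$, and $\sqrt{\psi(b)}\ge D/O(\log2m)$. Hence $D=O(Q\log2m)$.

For the other bound, let $a_1,\dots,a_r$ be the positive elements of $S$. The map $y\mapsto\sum_iy_ia_i \bmod m$ identifies $\mathbb Z_m$ with $\mathbb Z^r/L$ for a lattice $L$. By Poisson summation,
$$G_\sigma(y):=\sum_{v\in L}e^{-\pi\|y+v\|^2/\sigma^2}=\frac{\sigma^r}m\sum_{u\in L^*}e^{-\pi\sigma^2\|u\|^2}\cos2\pi\langle u,y\rangle .$$
Thus $\psi=1-G_\sigma/G_\sigma(0)$, viewed as a function on $\mathbb Z_m$, belongs to $\Psi$. The formula also shows that $G_{2\sigma}(y)\le2^rG_\sigma(0)$.

Pairing $v$ with $-v$ gives $G_\sigma(y)\ge e^{-\pi\|y\|^2/\sigma^2}G_\sigma(0)$, so $\psi(a_i)\le\pi/\sigma^2$.

Take $\sigma=D/r$. Every $y$ that represents $b$ has $\|y\|_2^2\ge D^2/r=r\sigma^2$. For such a $y$,
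$$G_\sigma(y)\le e^{-3\pi r/4}G_{2\sigma}(y)\le(2e^{-3\pi/4})^rG_\sigma(0)\le\tfrac12G_\sigma(0).$$
Hence $\psi(b)\ge1/2$ and $Q^2\ge\sigma^2/(2\pi)$, which gives $D=O(rQ)$. ∎

The extremal example is a random Cayley expander, as in Alon and Roichman [2]. Related invariant metrics that are far from Euclidean appear in Khot and Naor [14].

**Proposition 16.** *For every large $m$ there are $S$ and $b<m=\max S$ with $r\le18\ln m$, $Q\le18$ and $q=\Omega(\log m)$.*

*Proof.* Choose $r_0=\lceil16\ln m\rceil$ independent uniform elements $a_i$ of $\{0,\dots,m-1\}$. By Hoeffding's inequality and a union bound, some choice satisfies
$$\frac1{r_0}\sum_i\cos(2\pi la_i/m)\le\frac12\qquad\text{for all }l\not\equiv0\pmod m.\tag{5}$$
Let $S=\{0,m,a_1,\dots,a_{r_0}\}$. By (5), $\gcd(S)=1$. We claim that for every integer $0<b<m$ and every real $\theta$,
$$1-\cos\theta b\le16\pi^2\Big[(1-\cos\theta m)+\frac1{r_0}\sum_i(1-\cos\theta a_i)\Big].\tag{6}$$

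Write $\theta=2\pi(l+\omega)/m$ with $l\in\mathbb Z$ and $|\omega|\le1/2$. Then $1-\cos\theta m\ge8\omega^2$. There are three cases.

- If $l\equiv0\pmod m$, the left side is at most $2\pi^2\omega^2$.
- If $|\omega|\ge1/(8\pi)$, the right side is at least $2$.
- Otherwise, by (5), the average in (6) is at least $\frac12-2\pi|\omega|\ge\frac14$, and the right side is again at least $2$.

This proves (6). It follows that $Q(b)^2\le32\pi^2<18^2$ for every $0<b<m$.

On the other hand, at most $\binom{2r+\ell}{\ell}$ integers $x$ have $q(x)\le\ell$. Take $\ell=\lceil\varepsilon\ln m\rceil$ for a small constant $\varepsilon>0$. Since $r\le18\ln m$, this count is at most $(e(1+36/\varepsilon))^\ell<m-1$ for large $m$. So some $0<b<m$ has $q(b)>\ell$, and in particular $b\notin S$. ∎

## Appendix A: The Case of $S=\{0,2,5\}$

We prove Proposition 5. Say that a player *flags* an item if she holds one or four copies of it.

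**Two players.** Up to order, the legal patterns are $(0,0)$, $(0,2)$, $(1,1)$, $(0,5)$, $(1,4)$ and $(2,3)$. In each of them, both players flag the item or neither does. In the pattern $(0,1)$, exactly one does. So it suffices to test whether the two sets of flagged items are equal, which takes $O(1)$ bits with shared coins.

**Three players.** Use the families
$$(1,2,2)\leftrightarrow(0,0,0),\qquad(0,2,0)\leftrightarrow(0,0,0),\qquad(0,0,2)\leftrightarrow(0,0,0),$$
each of weight $1/3$. By Lemmas 10 and 11, the first family has cost $O(B/n)$ to player 2 and to player 3. By Lemma 9(c),
$$\rho_{\{2\},\{3\}}\big((1,2,2),(1,0,0)\big)=O(\sqrt{B/n}).$$
A correct protocol distinguishes these two planted patterns with constant advantage, so $B=\Omega(n)$.

**Zero conditional information.** For one item and any number of players, consider the following protocol. Each player announces whether she flags the item. If exactly one does, all players announce their inputs. This detects every pattern of total $1$.

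Suppose that two legal patterns differ at one player. Her two values then differ by $3$, or they are $\{0,2\}$ or $\{0,5\}$. In each case her flag is unchanged. So the flags are constant on every box of legal patterns.

The only legal pattern with exactly one flag is $(1,2,2,0,\dots,0)$, up to order. No change to a single entry keeps it legal, so a box of legal patterns that contains it is a single point.

The transcript is therefore constant on every box of legal patterns. The support of a product distribution on legal patterns is such a box. Conditioned on the component of the mixture, the transcript reveals nothing about the input. ∎
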